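# Dimension-Free Rényi Bounds for Spectral Rare Events of Wigner Matrices with Smooth Log-Sobolev Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

Rényi divergences convert rare-event estimates for a baseline model into guarantees for alternative models, but they grow in proportion to the number of independent inputs. We show that this growth disappears for functions of the eigenvalues of a random matrix. We consider real symmetric Wigner matrices with the means and variances of the Gaussian orthogonal ensemble (GOE). The entry law must satisfy a log-Sobolev inequality and have a smooth log-density whose derivatives of order at least two are bounded. For all orders in a neighborhood of $[0,1]$, the Rényi divergence between the law $Q_N$ of the entire spectrum and its GOE counterpart $P_N$ is bounded uniformly in the dimension $N$. It converges to an explicit function of the fourth cumulant. Consequently every spectral event, however rare, satisfies
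$$C^{-1}P_N(A)^{c}\le Q_N(A)\le C\,P_N(A)^{1/c},$$
with $c$ and $C$ independent of $N$ and $A$. Applications include robustness of spectral rate functions at every speed and two-sided bounds for both tails of the largest eigenvalue.

## 1. Introduction

Many risk-sensitive quantities of interest (QoIs) depend on a large random matrix through its eigenvalues. Examples are the probability that a randomly coupled linear system is unstable and the false-alarm rate of an eigenvalue test. They are usually computed for Gaussian entries, where exact formulas exist, although data may determine little more than the mean and variance of the entries. Birrell, Dupuis, Katsoulakis, Rey-Bellet and Wang [1], building on [2], showed how ambiguity sets defined by Rényi divergences protect such computations against model error. In this paper we prove that, for a non-parametric class of entry laws, one ambiguity set contains the law of the spectrum in every dimension.

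### 1.1. Spectral QoIs, Ambiguity Sets, and the Cost of Dimension

For equivalent probability measures we use the normalization of [1],
$$R_\alpha(\nu\|\mu)=\frac1{\alpha(\alpha-1)}\log E_\mu\big[(d\nu/d\mu)^\alpha\big],$$
completed by the two relative entropies at $\alpha=0,1$. The ambiguity set $\mathcal U^\Lambda(\mu)$ consists of the $\nu$ with $\log E_\nu[(d\nu/d\mu)^s]\le\Lambda(s)$ for $s>0$. Its use rests on the bound [1, 2]
$$\log E_\nu[\tau]\le\frac1c\log E_\mu[\tau^c]+\frac1{c-1}R_{c/(c-1)}(\nu\|\mu),\qquad \tau\ge0,\ c>1.\tag{1}$$

For a Wigner matrix and the GOE, the divergence in (1) is $N(N+1)/2$ times that of one entry. The bound then says nothing about events of probability $e^{-o(N^2)}$. For a spectral QoI one may use the laws of the eigenvalues instead, and the question is how much of the divergence remains.

Random matrix theory treats particular families of events. Local statistics are universal [3, 4, 5], whereas linear statistics detect the fourth cumulant [6]. Lipschitz linear statistics concentrate under a log-Sobolev inequality [7]. For the largest eigenvalue there are small deviation bounds [8, 9] and large deviation results at speed $N$, with a rate function that can depend on the entry law [10, 11]. A bound on a Rényi divergence of order above one must control all events at all scales simultaneously. Even convergence in total variation would not give this. The closest analogue that we know is the Rényi central limit theorem for sums in a fixed dimension [12].

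### 1.2. Outline of Our Results

All results concern real symmetric matrices with GOE normalization, under the smoothness and log-Sobolev conditions of Assumption 2.1. The entry law need not be close to Gaussian, have a Gaussian component, or match more than two moments.

1. Theorem 2.2 bounds the spectral Rényi divergences uniformly in $N$, for orders in a neighborhood of $[0,1]$, and computes their limits.
2. The main step is Theorem 2.3, which bounds the log-likelihood ratio at *every* spectrum by its squared distance from the semicircle quantiles, up to a constant factor and a subpolynomial term. The proof, in Section 3, resamples eigenvectors inside random subspaces that depend on the matrix in a Lipschitz manner.

Section 4 contains three applications:

1. uncertainty quantification (UQ) bounds for arbitrary spectral QoIs;
2. robustness of spectral rate functions at any speed;
3. tail bounds of the correct order for the largest eigenvalue, from the Tracy–Widom scale to the macroscopic scale.

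## 2. Rényi Ambiguity Sets for Spectra

### 2.1. Background on Wigner Matrices

For matrices put $\langle A,B\rangle=\frac12\operatorname{tr}AB^T$ and $|A|^2=\langle A,A\rangle$. We write $\|A\|$ and $\|A\|_1$ for the operator and trace norms, and $\|v\|$ for the Euclidean norm of a vector. The symmetric $N\times N$ matrices have the orthonormal basis
$$E_{ab}=e_ae_b^T+e_be_a^T\quad(a<b),\qquad E_{aa}=\sqrt2\,e_ae_a^T.$$
Let $X=\sum_ex_eE_e$ and $H=X/\sqrt N$. We denote by $\mathbf P$ and $\mathbf Q$ the laws of $X$ when the coordinates $x_e$ are IID with law $P=N(0,1)$ and $Q$, respectively. Thus $\mathbf P$ is the GOE. The corresponding laws of the ordered eigenvalue vector $\lambda(X)$ are $P_N$ and $Q_N$. A function of $X$ is *invariant* if it depends only on $\lambda(X)$.

**Assumption 2.1.** *The law $Q$ has mean $0$ and variance $1$. It has the form $dQ=e^w dP$, where $w$ is smooth and $w^{(j)}$ is bounded for each $j\ge2$. It satisfies a log-Sobolev inequality $\operatorname{Ent}_Q(f^2)\le2C_{LS}E_Q[(f')^2]$.*

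After standardization, this covers every compactly supported law convolved with an arbitrarily small Gaussian. It also covers the perturbations $Z^{-1}(1+\phi)\,dP$ of [1, Section 7.2] when $\phi$ is smooth with bounded derivatives.

Put $K=\sup|w''|$. We assume $K>0$, since otherwise $Q=P$. Fix $K_0\ge\max(1,K,C_{LS})$. In Sections 2 and 3, the constants $c,C$ depend only on $K_0$. The threshold implicit in "for large $N$" may depend on $Q$ and on the exponent $\epsilon$ in use.

Let $W(X)=\sum_ew(x_e)$ and $B(X)=\nabla W(X)=\sum_ew'(x_e)E_e$. Then $B$ is $K$-Lipschitz, and
$$|W(X+\Delta)-W(X)-\langle B(X),\Delta\rangle|\le\tfrac K2|\Delta|^2.\tag{2}$$
The likelihood ratio $dQ_N/dP_N$ is the invariant function
$$L_N(X)=\int_{O(N)}e^{W(OXO^T)}\,dO.$$
For $z\in\mathbb R^N$ we write $L_N(z)=L_N(\operatorname{diag}z)$.

Let $\kappa=E_Q[x^4]-3$. Apply $E_Q[f']=E_Q[(x-w')f]$ to $f=1$, $x$, $x^3$ and $x(x^2-1)$. With Cauchy–Schwarz and the Lipschitz bound on $w'$, this gives
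$$E_Q[w']=E_Q[xw']=0,\quad E_Q[(w')^2]\le K^2,\quad|\kappa|\le CK,\quad 2+\kappa\ge c.\tag{3}$$

Let $\gamma_i/\sqrt N$ be the $i/N$ quantile of the semicircle law on $[-2,2]$, and set
$$d(X)=\|\lambda(X)-\gamma\|.$$
We use three standard facts.

**(F1)** Under a product of laws with log-Sobolev constants at most $9K_0$, every set $\mathcal A$ of probability at least $1/2$ satisfies $E\exp(c\operatorname{dist}(\cdot,\mathcal A)^2)\le C$ [13].

**(F2)** Suppose the coordinates are IID, standardized and uniformly sub-Gaussian, with a law that may depend on $N$. For each small $\epsilon>0$ there is $\epsilon'>0$ such that, for large $N$, the following hold with probability at least $1-e^{-N^{\epsilon'}}$ [5, Theorems 2.1 and 2.2]:
$$d(X)\le N^\epsilon,\qquad \sup_{|x|\le5}\max_{a,b}\big|(H-x-iN^{\epsilon-1})^{-1}_{ab}\big|\le2.$$

**(F3)** For symmetric matrices, $\|\lambda(X)-\lambda(X')\|\le\sqrt2|X-X'|$ and $|\phi(X)-\phi(X')|\le\operatorname{Lip}(\phi)|X-X'|$.

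For standardized IID coordinates as in (F1), these imply, for every $\epsilon>0$ and large $N$,
$$E\exp(c\,d(X)^2)\le\exp(N^\epsilon).\tag{4}$$

### 2.2. The Dimension-Free Bound

Define
$$\Lambda_\kappa(s)=\frac{\kappa^2}{16}s(s+1)-\frac s2\log\Big(1+\frac\kappa2\Big)-\frac12\log\Big(1-\frac{s\kappa}2\Big).$$

**Theorem 2.2.** *Under Assumption 2.1 there is $c_0>0$, depending only on $K_0$, with the following property. For every $\alpha\in[-c_0/K,\,1+c_0/K]$,*
$$\sup_NR_\alpha(Q_N\|P_N)<\infty,\qquad\lim_{N\to\infty}R_\alpha(Q_N\|P_N)=\frac{\Lambda_\kappa(\alpha-1)}{\alpha(\alpha-1)}.$$
*At $\alpha=0,1$ the right side is defined by continuity.*

The proof combines a global bound on $L_N$ with its asymptotics at typical spectra.

**Theorem 2.3.** *Under Assumption 2.1, for every $\epsilon>0$ and large $N$,*
$$|\log L_N(X)|\le CK\,d(X)^2+N^\epsilon\qquad\text{for every symmetric }X.$$
*The constant $C$ depends only on $K_0$.*

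To describe the typical behavior, put
$$\xi=\tfrac12(\operatorname{tr}H^2-N-1),\qquad\zeta=\operatorname{tr}H^4-4\operatorname{tr}H^2+2N-1,$$
$$\Psi_\kappa=\Big(1+\frac\kappa2\Big)^{-1/2}\exp\Big(\frac{\kappa\,\xi^2}{2(2+\kappa)}+\frac{\kappa\zeta}8-\frac{\kappa^2}{16}\Big).$$

**Proposition 2.4.** *Under Assumption 2.1 there are $\delta>0$ and Borel sets $\mathcal E_N$ such that, for large $N$,*
$$P_N(\mathcal E_N^c)+Q_N(\mathcal E_N^c)\le e^{-N^\delta},$$
*and on $\mathcal E_N$ we have $|\xi|,|\zeta|\le N^{1/10}$ and $|L_N/\Psi_\kappa-1|\le N^{-1/5}$.*

Proposition 2.4 is proved by cumulant expansions in Appendix C. It gives no control of $L_N$ on $\mathcal E_N^c$, and this control is the purpose of Theorem 2.3.

**Proof of Theorem 2.2.** Take $c_0$ small. For $1\le\alpha\le1+c_0/K$,
$$E_{P_N}[L_N^\alpha;\mathcal E_N^c]\le Q_N(\mathcal E_N^c)^{1/2}\,E_{Q_N}[L_N^{2(\alpha-1)}]^{1/2}.$$
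By Theorem 2.3 and (4), the last factor is at most $\exp(N^{\delta/2})$ for large $N$. So the left side tends to zero. For $-c_0/K\le\alpha\le0$, use Cauchy–Schwarz under $P_N$ instead. For $0<\alpha<1$, use $L_N^\alpha\le1+L_N$. In all cases,
$$E_{P_N}[L_N^\alpha]=(1+o(1))E_{P_N}[\Psi_\kappa^\alpha;\mathcal E_N]+o(1).$$

Under the GOE, $(\xi,\zeta/\sqrt8)$ converges to a standard Gaussian vector [13]. Uniformly for $0\le y\le N^{1/10}$,
$$\mathbf P(|\xi|>y)\le2e^{-(1-o(1))y^2/2},\qquad\mathbf P(|\zeta|>y)\le Ce^{-cy^2}.$$
The first is the chi-square tail bound, since $\xi=N^{-1}\sum_e(x_e^2-1)$. The second follows from Gaussian concentration after modifying $x^4-4x^2$ outside $[-3,3]$, because $\mathbf P(\|H\|>3)\le e^{-cN}$.

By (3), we have $\alpha\kappa/(2+\kappa)<1$ throughout our range if $c_0$ is small. Hölder's inequality now shows that $\Psi_\kappa^\alpha1_{\mathcal E_N}$ is uniformly integrable. Its expectation therefore tends to the corresponding Gaussian integral, which equals $e^{\Lambda_\kappa(\alpha-1)}$. The functions $\alpha\mapsto\log E_{P_N}[L_N^\alpha]$ are convex, so their derivatives at $0$ and $1$ converge too.

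Finally, $|w(x)|\le Kx^2/2+O(1+|x|)$ and (F1) give $R_\alpha(Q\|P)<\infty$ in our range, again for small $c_0$. By data processing, $R_\alpha(Q_N\|P_N)$ is finite for each $N$. ∎

**Remark 2.5.** The functions $s\mapsto s^{-1}\log E_{Q_N}[L_N^s]$ are monotone, so they converge uniformly on $[0,c_0/K]$. Hence, for each $\epsilon>0$ and large $N$, we have $Q_N\in\mathcal U^\Lambda(P_N)$ with $\Lambda(s)=\Lambda_\kappa(s)+\epsilon s$ on this interval and $\Lambda=\infty$ beyond it. For $\kappa>0$, the profile $\Lambda_\kappa$ is the sum of two profiles from [1]: a sub-Gaussian one, and the Gaussian one with $r_0=(1+\kappa/2)^{-1/2}$.

## 3. Tail Behavior of the Likelihood Ratio

In this section we prove Theorem 2.3. Fix a small $\epsilon>0$ and put
$$D=N^\epsilon,\qquad\mathcal T=\{X:d(X)\le D\}.$$
By (F2), $\mathbf P(\mathcal T)$ and $\mathbf Q(\mathcal T)$ tend to one.

### 3.1. Reduction to an Eigenvector Estimate

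We start with a one-sided version of the reverse heat flow of [3]. Its proof is in Appendix A. Let $q$ be the Lebesgue density of $Q$.

**Lemma 3.1.** *Let $t=N^{-\epsilon}$. For large $N$ there is a probability density $\tilde q$ with mean $0$, variance $1-t$ and $q/2\le\tilde q\le4q$, such that $q_t=\tilde q*N(0,t)$ satisfies*
$$q\le(1+N^{-3})q_t\ \text{ on }\mathbb R,\qquad q_t\le(1+N^{-3})q\ \text{ for }|x|\le t^{-1/8}/2.$$

This yields a preliminary bound whose coefficient grows with $N$.

**Lemma 3.2.** *For every $\epsilon>0$ and large $N$, $\log L_N(X)\le N^\epsilon(1+d(X)^2)$ for all $X$.*

**Proof.** Let $T_rf(X)=Ef(\sqrt{1-r}\,X+\sqrt r\,G)$ with $G\sim\mathbf P$. On invariant functions, $T_r$ has a symmetric invariant kernel $k_r$ with respect to $\mathbf P$, namely the orthogonal average of the Mehler kernel. Lemma 3.1 gives
$$L_N(X)\le2E[k_t(X,Y)],$$
where the coordinates of $\sqrt{1-t}\,Y$ are IID with density $\tilde q$. By the Holley–Stroock perturbation lemma, (4) applies to $Y$.

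Let $f\ge0$ and let $p,p'$ be conjugate exponents. A Gaussian shift and Hölder's inequality give Wang's Harnack inequality [14],
$$T_rf(X)\le\big(T_rf^{p'}(X')\big)^{1/p'}\exp\big((p-1)|X-X'|^2/(2r)\big).$$
For invariant $f$, choose $X'\in\mathcal T$ with $T_rf^{p'}(X')\le2E_{\mathbf P}[f^{p'}]$. Conjugate $X'$ so that $|X-X'|\le d(X)+D$. By duality,
$$\|k_r(X,\cdot)\|_{L^p(\mathbf P)}\le2\exp\big((p-1)(d(X)+D)^2/(2r)\big).$$

Choose $r\ge t/2$ with $(1-r)^2=1-t$, so that $T_t=T_r^2$. Hölder's inequality with $p-1=t^{-2}$ gives
$$k_t(X,Y)\le4\exp\big(t^{-3}(d(X)+D)^2+t(d(Y)+D)^2\big).$$
Integrate using (4). This proves the claim with $6\epsilon$ in place of $\epsilon$, which suffices. ∎

For $v\in\mathbb R^N$, and with $u_i$ the unit eigenvectors of $X$, define
$$V(X)=\sum_iv_iu_iu_i^T,\qquad F_v(X)=\langle B(X),V(X)\rangle.$$
Under $\mathbf P$ the eigenvectors are Haar distributed given the eigenvalues. Hence, even if $v$ depends on $\lambda(X)$,
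$$E_{\mathbf Q}\big[1_{\mathcal T}e^{W(X+V)-W(X)}\big]=E_{\mathbf P}\big[1_{\mathcal T}L_N(\lambda+v)\big].\tag{5}$$
By (2), the exponent on the left differs from $F_v$ by at most $K\|v\|^2$. Lemma 3.2 therefore gives
$$E_{\mathbf Q}[1_{\mathcal T}e^{\pm F_v}]\le e^{D^4}\qquad\text{if }\|v(\lambda)\|\le2D\text{ on }\mathcal T.\tag{6}$$
By Jensen's inequality and homogeneity, every deterministic $v$ satisfies
$$E_{\mathbf Q}[1_{\mathcal T}|F_v|]\le2D^4\|v\|.\tag{7}$$

The central estimate is that $F_v$ has Gaussian tails at all large scales, with no regularity required of $i\mapsto v_i$.

**Proposition 3.3.** *For large $N$ and all deterministic $v\in\mathbb R^N$,*
$$\log E_{\mathbf Q}[1_{\mathcal T}e^{F_v}]\le CK\|v\|^2+D^9.$$

**Proof of Theorem 2.3.** Given $z\in\mathbb R^N$, take
$$v=z-\lambda(X)=(z-\gamma)+(\gamma-\lambda(X)).$$
Cauchy–Schwarz, Proposition 3.3 and (6) give
$$E_{\mathbf Q}[1_{\mathcal T}e^{\pm F_v}]\le\exp(CK\|z-\gamma\|^2+D^9).$$
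The product of these two expectations is at least $\mathbf Q(\mathcal T)^2\ge1/4$, so they also obey the corresponding lower bound. The right side of (5) equals $\mathbf P(\mathcal T)L_N(z)$. Thus $|\log L_N(z)|\le CK\|z-\gamma\|^2+D^{10}$, and $\epsilon$ was arbitrary. ∎

### 3.2. Constructing the Random Subspaces

Eigenvectors are not Lipschitz functions of $X$ on the required scale, so (F1) does not apply to $F_v$. We will first average over rotations of a subspace containing the relevant eigenvectors. A spectral subspace is unsuitable, because it is unstable at the ends of its spectral interval. We replace it by a randomized version.

Fix a small $\eta>0$, to be chosen in terms of $K_0$. For $x_0\in[-2,2]$ let
$$I_j=[x_0-j\eta,\,x_0+j\eta],\qquad\Pi_j=1_{I_j}(H),\qquad1\le j\le7.$$
Let $\omega_j$ be the semicircle mass of $I_j$. With absolute constants,
$$\omega_4\ge c\eta^{3/2},\qquad\omega_5-\omega_4\ge c\eta^{3/2},\qquad\omega_7\le C\omega_4.\tag{8}$$
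Uniformly on $\mathcal T$, we have $\operatorname{rank}\Pi_j=(\omega_j+o(1))N$ and $\|X\|\le3\sqrt N$.

Cover $[-2,2]$ by $O(1/\eta)$ intervals of the form $I_1$ and split $v$ accordingly. By Hölder's inequality, Proposition 3.3 follows once we prove
$$\log E_{\mathbf Q}[1_{\mathcal T}e^{F_v}]\le CK\|v\|^2+8D^4\|v\|+C\tag{9}$$
for $v$ supported on $\{i:\gamma_i/\sqrt N\in I_1\}$. Fix such a $v$.

Let $\chi$ be the continuous piecewise linear function equal to $1$ on $I_3$, to $1/2$ on $I_5\setminus I_4$, and to $0$ outside $I_6$. Put $k=\lfloor N(\omega_4+\omega_5)/2\rfloor$. Let $Z$ be an independent $N\times(N-k)$ standard Gaussian matrix, and define
$$S_0=\ker\big(Z^T(1-\chi(H))\big),\qquad S=\chi(H)S_0.$$
By construction,
$$\operatorname{ran}\Pi_3\subset S\subset\operatorname{ran}\Pi_6.\tag{10}$$

Call $(X,Z)$ *regular* if $X\in\mathcal T$, $\|Z\|\le3\sqrt N$, and both maps $(1-\Pi_4)Z$ and $Z^T|_{\ker\Pi_5}$ are bounded below by $c\sqrt N$. Given $X\in\mathcal T$, each map is a Gaussian matrix whose number of rows exceeds its number of columns by a fixed fraction of $N$. For suitable $c$, the pair is thus regular with probability tending to one. Both maps are injective almost surely.

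**Lemma 3.4.** *If $X\in\mathcal T$ and both maps are injective, then $\dim S=k$. Suppose also that $(X',Z')$ is regular, with subspace $S'$, and put $r=|X-X'|+|Z-Z'|$. Then there is $U\in O(N)$ with*
$$US'=S,\qquad|U-I|\le Cr/\sqrt N.$$

**Proof.** Since $1-\chi\ge1/2$ outside $I_4$, the matrix $(1-\chi(H))Z$ is injective. Its range is $S_0^\perp$, so $\dim S_0=k$.

For $y\in S_0$ put $y_1=(1-\chi(H))y$. Then
$$Z^T(1-\Pi_5)y_1=-Z^T\Pi_5y_1,\qquad\|\Pi_5y_1\|\le\|\chi(H)y\|.$$
Hence $\chi(H)$ is injective on $S_0$, and $\dim S=k$. At a regular pair, the same relations give $\|y\|\le C\|\chi(H)y\|$.

Let $\pi$ denote orthogonal projections. Suppose $T,T'$ have equal rank and the nonzero singular values of $T'$ are at least $c$. Then
$$|\pi_{\operatorname{ran}T}-\pi_{\operatorname{ran}T'}|=\sqrt2\,|(1-\pi_{\operatorname{ran}T})\pi_{\operatorname{ran}T'}|\le\sqrt2\,|T-T'|/c.$$
Apply this first to $T=(1-\chi(H))Z/\sqrt N$ and then to $T=\chi(H)\pi_{S_0}$. By (F3), we obtain $|\pi_S-\pi_{S'}|\le Cr/\sqrt N$. Rotation through the principal angles gives $U$ with $|U-I|\le\sqrt2|\pi_S-\pi_{S'}|$. ∎

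Let $SO(S)$ be the group of rotations of $S$, extended by the identity on $S^\perp$. Write $X_O=OXO^T$, and define the probability measure
$$\mu_{X,S}(dO)\propto e^{W(X_O)}\,dO\qquad\text{on }SO(S).$$
For $f\ge0$, with expectation also over $Z$,
$$E_{\mathbf Q}[1_{\mathcal T}f(X)]=E_{\mathbf Q}\big[1_{\mathcal T}\,\mu_{X,S}[f(X_O)]\big].\tag{11}$$

To see this, put $h^\#(X,S)=\int_{SO(S)}h(X_O,S)\,dO$. The functions $h$ and $h^\#$ have the same average under simultaneous rotations of $X$ and $S$. Under $\mathbf P$, the law of $(X,S)$ is invariant under such rotations, so $E_{\mathbf P}[1_{\mathcal T}h]=E_{\mathbf P}[1_{\mathcal T}h^\#]$. Apply this to $h=e^Wf$ and to $h=e^W(e^Wf)^\#/(e^W)^\#$.

### 3.3. Concentration on a Typical Orbit

The next lemma follows from known strong convergence results; see Appendix B.

**Lemma 3.5.** *The set*
$$\mathcal M=\big\{X:\|B(X)\|\le3K\sqrt N,\ \|\Pi_6B(X)\Pi_6\|\le3K\sqrt{\omega_7N}\big\}$$
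*satisfies $\mathbf Q(\mathcal M)\to1$.*

Call $(X',Z')$ *good* if it is regular, has simple spectrum, and $\mu'=\mu_{X',S'}$ satisfies
$$\mu'(X'_O\in\mathcal M)\ge\tfrac12,\qquad\mu'[F_v(X'_O)]\le8D^4\|v\|.$$
By (7), (11), Lemma 3.5 and Markov's inequality, good pairs have probability at least $1/2$ for large $N$, uniformly in $v$.

**Lemma 3.6.** *Let $\eta$ be small enough in terms of $K_0$, and let $(X',Z')$ be good. Suppose*
$$|\Phi(O)-\Phi(O_0)|\le\ell\sqrt N\,|O-O_0|$$
*for all $O,O_0\in SO(S')$ with $X'_{O_0}\in\mathcal M$. Then*
$$0\le\log\mu'[e^\Phi]-\mu'[\Phi]\le C\ell^2,\qquad\operatorname{Var}_{\mu'}\Phi\le C\ell^2.$$
*Moreover, $\mu'[\|B(X'_O)\|]\le CK\sqrt N$.*

**Proof.** Let $X_0=X'_{O_0}\in\mathcal M$, and let $A$ be antisymmetric and supported on $S'$. By (10), $\Pi_6$ is constant along the orbit. Put $Y=(X_0-x_0\sqrt N)\Pi_6$, so that $\|Y\|\le6\eta\sqrt N$. Then
$$\Delta=e^AX_0e^{-A}-X_0=e^AYe^{-A}-Y$$
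is supported on $\operatorname{ran}\Pi_6$, and
$$|\Delta|\le2\|Y\||A|,\qquad\|\Delta-[A,Y]\|_1\le4\|Y\||A|^2.$$
By (2), with an absolute constant $C$,
$$\big|W(e^AX_0e^{-A})-W(X_0)-\langle B(X_0),[A,Y]\rangle\big|\le CK(\eta^2+\eta\sqrt{\omega_7})N|A|^2.$$
By (8), $(\eta^2+\eta\sqrt{\omega_7})/\omega_4=O(\eta^{1/4})$, including at the spectral edges. We fix $\eta$ so that the right side above is at most $k|A|^2/100$.

Let $\rho$ be geodesic distance on $SO(S')$. Apply the estimate to $A$ and $A/2$. Every midpoint $O_{1/2}$ of $O_0$ and an arbitrary $O_1$ then satisfies
$$W(X'_{O_{1/2}})\ge\tfrac12W(X'_{O_0})+\tfrac12W(X'_{O_1})-\tfrac k{100}\rho(O_0,O_1)^2.$$

The Ricci curvature of $SO(k)$ in our metric is $(k-2)/2$. The Riemannian Prékopa–Leindler inequality [15] thus gives $(\int h)^2\ge\int f\int g$ whenever, at all midpoints,
$$h(O_{1/2})\ge e^{-(k-2)\rho(O_0,O_1)^2/16}\sqrt{f(O_0)g(O_1)}.$$
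For $\mathcal A\subset\{O:X'_O\in\mathcal M\}$, take $h=e^{W(X'_O)}$, $f=h1_{\mathcal A}$ and $g=he^{k\rho(\cdot,\mathcal A)^2/10}$. This yields
$$\mu'(\mathcal A)\,\mu'\big[e^{k\rho(\cdot,\mathcal A)^2/10}\big]\le1.\tag{12}$$

Let $m$ be a median of $\Phi$ conditional on $X'_O\in\mathcal M$. Apply (12) to the two parts of this event where $\Phi\le m$ and $\Phi\ge m$. Since $k\ge cN$, the variable $\Phi-m$ has sub-Gaussian norm at most $C\ell$. This proves the first two claims. The last follows from (12) and
$$\|B(X'_O)\|\le3K\sqrt N+6K\sqrt N|O-O_0|.\qquad∎$$

### 3.4. Comparison of Orbits

An exponential moment may be dominated by orbits on which Lemma 3.6 fails. We control every orbit by its distance from a good one.

**Lemma 3.7.** *In the setting of Lemma 3.4, suppose $(X',Z')$ is good and $X$ has simple spectrum. Then*
$$\log\mu_{X,S}\big[e^{F_v(X_O)}\big]\le8D^4\|v\|+CK(r^2+\|v\|^2).$$

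**Proof.** Let $U$ be as in Lemma 3.4.

*Step 1: linearization at the good orbit.* For symmetric $M$ and $O\in SO(S')$, put
$$\Delta(O)=UM_OU^T-X'_O,\qquad a=|M-X'|+\sqrt N|U-I|.$$
Writing $\Delta(O)=U(M-X')_OU^T+(UX'_OU^T-X'_O)$ shows that
$$|\Delta(O)|\le6a,\qquad\|\Delta(O)-\Delta(O_0)\|_1\le Ca|O-O_0|.$$
Let $\Phi(O)=\langle B(X'_O),\Delta(O)\rangle$. Then
$$|\Phi(O)-\Phi(O_0)|\le K|X'_O-X'_{O_0}|\,|\Delta(O)|+\|B(X'_{O_0})\|\,\|\Delta(O)-\Delta(O_0)\|_1.$$
So Lemma 3.6 applies with $\ell=CKa$. Together with (2), it gives
$$h(M):=\log\frac{\int e^{W(UM_OU^T)}dO}{\int e^{W(X'_O)}dO}=\mu'[\Phi]+O(Ka^2).\tag{13}$$

Now take $M=U^TXU$ and $\tilde V=V(M)$, and note that $|M-X'|\le Cr$. Since $SO(S)=U\,SO(S')\,U^T$, estimate (2) gives
$$\log\mu_{X,S}[e^{F_v(X_O)}]=h(M+\tilde V)-h(M)+O(K\|v\|^2).$$
By (13), this equals
$$\mu'\big[\langle B(X'_O),U\tilde V_OU^T\rangle\big]+O\big(K(r^2+\|v\|^2)\big).$$
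Removing $U$ costs at most $C\mu'[\|B(X'_O)\|]\,|U-I|\,\|v\|\le CKr\|v\|$. Therefore
$$\log\mu_{X,S}[e^{F_v(X_O)}]\le\langle\bar B,\tilde V\rangle+CK(r^2+\|v\|^2),\tag{14}$$
where $\bar B=\mu'[O^TB(X'_O)O]$ satisfies $\|\bar B\|\le CK\sqrt N$.

*Step 2: the structure of $\bar B$.* The matrix $\bar B$ is the gradient at $X'$ of the $SO(S')$-invariant function
$$g(T)=\log\int_{SO(S')}e^{W(T_O)}dO.$$
Its Hessian is
$$\nabla^2g(X')[T,T]=\mu'\big[\nabla^2W(X'_O)[T_O,T_O]\big]+\operatorname{Var}_{\mu'}\langle B(X'_O),T_O\rangle.$$
The Lipschitz estimate of Step 1, with $U=I$ and $M=X'+T$, and Lemma 3.6 give $\|\nabla^2g(X')\|\le CK$.

Let $J$ index the eigenvalues $\lambda_i'$ of $X'$ in $\sqrt N I_3$, and let $u_i'$ be the eigenvectors. By (10), changing the signs of any two $u_i'$ with $i\in J$ is an element of $SO(S')$. It fixes $X'$, so it commutes with $\bar B$. As $|J|\ge3$, each $u_i'$ with $i\in J$ is an eigenvector of $\bar B$, with some eigenvalue $b_i$.

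Differentiating $\nabla g(X'_O)=O\bar BO^T$ gives
$$\nabla^2g(X')\big([A,X']\big)=[A,\bar B].$$
For the generator $A$ of rotations in the plane of $u_i',u_j'$, this yields
$$|b_i-b_j|\le CK|\lambda_i'-\lambda_j'|,\qquad i,j\in J.$$
Hence $b_i=\phi(\lambda_i')$ for a function $\phi$ on $\mathbb R$ with $\operatorname{Lip}(\phi)\le CK$ and $|\phi|\le CK\sqrt N$.

*Step 3: elimination of the eigenvectors.* Let $\chi_0$ be the piecewise linear cutoff equal to $1$ on $\sqrt NI_2$ and to $0$ outside $\sqrt NI_3$. Step 2 gives $(\bar B-\phi(X'))\chi_0(X')=0$. By (F3),
$$|(\bar B-\phi(M))\chi_0(M)|\le CKr.$$
Since $M\in\mathcal T$, the support condition on $v$ gives $\chi_0(M)\tilde V=\tilde V$. Using (F3) once more,
$$\langle\bar B,\tilde V\rangle=\tfrac12\sum_iv_i\phi(\lambda_i(X))+O(Kr\|v\|)=\tfrac12\sum_iv_ib_i+O(Kr\|v\|).$$
Finally,
$$\tfrac12\sum_iv_ib_i=\langle\bar B,V(X')\rangle=\mu'[F_v(X'_O)]\le8D^4\|v\|.$$
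Insert this into (14). ∎

**Proof of Proposition 3.3.** Let $r$ now denote the distance from $(X,Z)$ to the set of good pairs. That set does not change when $v$ is multiplied by $p\ge1$. Jensen's inequality and Lemma 3.7, applied to $pv$, give almost surely on $\mathcal T$
$$\log\mu_{X,S}[e^{F_v(X_O)}]\le8D^4\|v\|+CK\big(r^2/p+p\|v\|^2\big).$$
Choose $p$ in terms of $K_0$ so that (F1) gives $E[e^{CKr^2/p}]\le C$. Integrating and using (11) proves (9). ∎

## 4. Applications

Throughout this section Assumption 2.1 holds, $c_*=1+K/c_0$, and $C$ may depend on $Q$.

### 4.1. UQ for Spectral Rare Events

**Corollary 4.1.** *For every $N$ and every Borel set $A\subset\mathbb R^N$,*
$$C^{-1}P_N(A)^{c_*}\le Q_N(A)\le C\,P_N(A)^{1/c_*}.\tag{15}$$
*For each fixed $c\ge c_*$, uniformly over measurable $\tau\ge0$ as $N\to\infty$,*
$$\log E_{Q_N}[\tau]\le\frac1c\log E_{P_N}[\tau^c]+\frac{c-1}c\Lambda_\kappa\Big(\frac1{c-1}\Big)+o(1).$$
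*The additive constant in the last bound cannot be lowered.*

**Proof.** Apply (1) and Theorem 2.2. For the lower bound in (15), exchange the measures and use $R_\alpha(P_N\|Q_N)=R_{1-\alpha}(Q_N\|P_N)$. Equality holds in (1) for $\tau=L_N^{1/(c-1)}$, as in the tightness results of [1]. ∎

**Remark 4.2.** If $K\le1/2$, the Bakry–Émery criterion allows $K_0=2$. Then $c_*=1+O(K)$ with an absolute constant, and this order is optimal over the class.

Indeed, choose an even $w$ with $|w''|\le K$ and $w''=K$ far from the origin, adjusted to give variance one. Note that $\sqrt2x_{11}\le\lambda_{\max}(X)\le\sqrt2|X|$. For fixed $N$ and $y\to\infty$, it follows that
$$Q_N(\lambda_{\max}>y)\ge e^{-(1-K+o(1))y^2/4},\qquad P_N(\lambda_{\max}>y)\le e^{-(1-o(1))y^2/4}.$$
Any exponent valid in (15) is therefore at least $1/(1-K)$. We do not determine the best exponent for an individual law $Q$.

### 4.2. Distributional Robustness for Spectral Rate Functions

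Taking logarithms in (15) gives a counterpart of the rate function bounds of [1, Section 7.2] that has no additive divergence term.

**Corollary 4.3.** *Let $T_N$ be functions of the spectrum with values in a Polish space. Suppose that under $P_N$ they satisfy a large deviation principle with speed $a_N\to\infty$ and rate function $I$. Then, for every Borel set $\Gamma$,*
$$-c_*\inf_{\Gamma^\circ}I\le\liminf_{N\to\infty}\frac{\log Q_N(T_N\in\Gamma)}{a_N}\le\limsup_{N\to\infty}\frac{\log Q_N(T_N\in\Gamma)}{a_N}\le-\frac1{c_*}\inf_{\bar\Gamma}I.$$

This applies to the empirical spectral measure at speed $N^2$, with the rate function of Ben Arous and Guionnet [16]. It does not assert a large deviation principle under $Q_N$. Whenever one holds at the same speed, its rate function lies between $I/c_*$ and $c_*I$.

### 4.3. Both Tails of the Largest Eigenvalue

**Corollary 4.4.** *There are $C,u_0>0$ such that, for all $N$ and $0<u\le u_0$,*
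$$C^{-1}e^{-CNu^{3/2}}\le\mathbf Q(\lambda_{\max}(H)\ge2+u)\le Ce^{-Nu^{3/2}/C},$$
$$C^{-1}e^{-CN^2u^3}\le\mathbf Q(\lambda_{\max}(H)\le2-u)\le Ce^{-N^2u^3/C}.$$

**Proof.** Ledoux and Rider proved these inequalities for $\mathbf P$ [17, Theorems 1 and 4]. Apply (15). ∎

For comparison, the left-tail upper bound in [9] requires only moment conditions, but covers $u=O(N^{-2/3}(\log N)^{1/3})$.

## Appendix A. Proof of the Reverse Heat Flow Approximation

We prove Lemma 3.1. In the appendices, constants may depend on $Q$. Let $\varphi_t$ be the $N(0,t)$ density, and put $b=t^{-1/8}$. Assumption 2.1 gives
$$|q^{(j)}(x)|\le C_j(1+|x|)^jq(x),\qquad q(y)\le q(x)e^{C(1+|y|)|x-y|+C|x-y|^2}.$$
The second bound implies
$$(q1_{[-3b,3b]})*\varphi_r\le Cq\quad\text{on }\mathbb R,\qquad r\le t.\tag{16}$$

Let $q_0(x)=q(x)\psi(x/b)$, where $0\le\psi\le1$ is smooth, equal to $1$ on $[-2,2]$ and supported in $[-3,3]$. Define
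$$q_1=q-q_0+2q1_{\{|x|\ge b\}},\qquad\tilde q=q_1+\sum_{j<m}\frac{(-t/2)^j}{j!}q_0^{(2j)}.$$
Since $|q_0^{(2j)}|\le C_jb^{2j}q1_{[-3b,3b]}$, we have $1-o(1)\le\tilde q/q\le3+o(1)$. Also,
$$\frac d{dr}\Big[\varphi_r*\sum_{j<m}\frac{(-r/2)^j}{j!}q_0^{(2j)}\Big]=\frac{(-r/2)^{m-1}}{2(m-1)!}\,\varphi_r*q_0^{(2m)}.$$
By (16), for a sufficiently large fixed $m$,
$$\tilde q*\varphi_t=q_0+q_1*\varphi_t+O(N^{-4}q).$$

For $|x|\le2b$ we have $q_0=q$. For $|x|\ge2b$, the inequality $q(x+y)+q(x-y)\ge2q(x)e^{-Cy^2}$ gives $q_1*\varphi_t\ge q$. For $|x|\le b/2$, we have $q_1*\varphi_t\le3\varphi_t(b/2)\le N^{-4}q$. These prove the two ratio bounds.

The moments of $\tilde q$ of orders $0,1,2$ equal $1,0,1-t$ up to $O(e^{-cb^2})$. Correct them by adding $pq1_{[-1,1]}$, where $p$ is a quadratic polynomial with coefficients of that size. By (16), all stated bounds persist. ∎

## Appendix B. Proof of the Operator Norm Bounds

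We prove Lemma 3.5. By (3), the pair $(X,B(X))$ has the mean and covariance of $(G_1,\beta G_2)$, where $G_1,G_2$ are independent GOE matrices and $0\le\beta\le K$.

We use the spectrum universality theorem of Brailovskaya and van Handel [18]. Let $\Xi$ be a deterministic Hermitian $n\times n$ matrix plus a sum of independent centered Hermitian matrices of norm at most $R$. Put
$$\sigma^2=\|E(\Xi-E\Xi)^2\|,\qquad\sigma_*^2=\sup_{\|x\|=\|y\|=1}\operatorname{Var}(x^*\Xi y).$$
With probability at least $1-ne^{-s}$, the spectra of $\Xi$ and of a Gaussian matrix with the same mean and covariance are within Hausdorff distance
$$C\big(\sigma_*s^{1/2}+R^{1/3}\sigma^{2/3}s^{2/3}+Rs\big).$$

Apply this to $A_0\otimes I+A_1\otimes H+A_2\otimes B(X)/\sqrt N$, with fixed Hermitian $A_j$. Truncate the summands at $|x_e|\le\log N$ and recenter; the resulting errors are smaller than any power of $N^{-1}$. Then $\sigma=O(1)$, $\sigma_*=O(N^{-1/2})$ and $R=O(N^{-1/2}\log N)$. With $s=\log^2N$, the distance tends to zero.

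The Gaussian pair converges strongly to $(s_1,\beta s_2)$, where $s_1,s_2$ are free semicircular elements [19]. So the spectrum of every such linear expression is eventually contained in any neighborhood of the limiting spectrum. The linearization theorem [20] turns this inclusion into
$$\|p(H,B(X)/\sqrt N)\|\le\|p(s_1,\beta s_2)\|+o(1)$$
in probability, for every noncommutative polynomial $p$. This gives the first bound in $\mathcal M$.

For the second, choose a continuous $\psi$ with $1_{I_6}\le\psi\le1_{I_7}$, and approximate it uniformly on $[-3,3]$ by polynomials. It suffices to note that
$$\|\psi(s_1)s_2\psi(s_1)\|\le2\sqrt{\omega_7}.$$
Indeed, in the Gaussian model the compression of $G_2$ to the spectral subspace of $G_1/\sqrt N$ for $I_7$ is a GOE matrix of size $(\omega_7+o(1))N$. ∎

## Appendix C. Proof of the Typical Likelihood Ratio Asymptotics

We prove Proposition 2.4. Cumulant expansions are used as in [6]. Keeping relative errors along a long Ornstein–Uhlenbeck flow follows [9], and iterating on odd indices is similar to the treatment of unmatched indices in [21].

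Fix $\epsilon=10^{-3}$ and $t=N^{-\epsilon}$. Let $Y$ have IID coordinates with density $\tilde q$. With independent GOE matrices $G,G'$, put
$$Y^s=e^{-s}Y+\sqrt{(1-e^{-2s})(1-t)}\,G',\qquad X^s=Y^s+\sqrt t\,G.$$
Write $\kappa_3(s),\kappa_4(s)$ for the cumulants of one coordinate. Then $\kappa_4(s)=e^{-4s}\kappa_4(0)$, and Lemma 3.1 gives $\kappa_4(0)=\kappa+O(N^{-3})$.

Let $M=N^{3\delta_1}$, where $\delta_1>0$ is small compared with $\epsilon$ and the $\epsilon'$ of (F2). Let $f$ be invariant and measurable, with $e^{-M}\le f\le e^M$. Set
$$h(y)=Ef(y+\sqrt tG),\qquad\theta=N^{-1/2+2\epsilon},\qquad\varrho=N\theta^3.$$
All estimates below are uniform in $f$ and $s$.

**1. Derivative bounds.** Gaussian integration by parts expresses $\nabla^kh$ through Hermite polynomials of degree $k$. Hölder's inequality with exponent $M$ and hypercontractivity then give, in Hilbert–Schmidt norm,
$$|\nabla^kh|\le C_k(M/t)^{k/2}h.$$

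Suppose $y$ has an orthonormal eigenbasis with $u_i(a)^2\le N^{2\epsilon-1}$ for all $i,a$. Let $O=\sum_i\varepsilon_iu_iu_i^T$, with independent uniform signs. Conjugation by $O$ fixes $y$ and preserves $h$. Hence
$$\partial_{e_1}\cdots\partial_{e_k}h(y)=\langle\nabla^kh(y),\Theta\rangle,\qquad\Theta=E_\varepsilon\bigotimes_jOE_{e_j}O.$$
Averaging over a group is an orthogonal projection, so
$$|\Theta|^2=E_\varepsilon\prod_j\langle E_{e_j},OE_{e_j}O\rangle.$$
Each factor is a sum of at most two products of two entries of $O$. Each entry is a Rademacher sum of variance at most $N^{2\epsilon-1}$. Khintchine's inequality therefore gives
$$|\partial_{e_1}\cdots\partial_{e_k}h(y)|\le C_k\theta^kh(y).\tag{17}$$

By (F2), this applies to $Y^s$ outside an event of probability $O(e^{-N^{\epsilon'}})$. We may also require all coordinates to be at most $N^{1/4}$ in absolute value. By the resolvent identity, (17) then persists while a bounded number of coordinates are moved to zero. Along such a move $h$ changes by a factor of at most $2$. The exceptional event is negligible below, since $M\ll N^{\epsilon'}$.

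**2. An expansion formula.** For a polynomial $m$ in commuting variables $z_e$, define
$$T(m)=E[m(\partial)h(Y^s)]/E[h(Y^s)].$$
This functional is invariant under permutations of the indices. It is $O(\theta^k)$ on monomials of degree $k$.

For a polynomial $p$ of one variable, let $\hat p(z)=E[p(y)e^{zy}]/E[e^{zy}]$, where $y$ is a coordinate of $Y^s$. For a monomial $m$, boundedly many distinct $e_j$, and fixed $l>\deg m$,
$$\frac{E\big[\prod_jp_j(y_{e_j})\,m(\partial)h(Y^s)\big]}{E[h(Y^s)]}=T\Big(\Big[m\prod_j\hat p_j(z_{e_j})\Big]_{<l}\Big)+O(\theta^l).\tag{18}$$
The bracket denotes the Taylor polynomial of degree less than $l$.

To prove (18), expand $m(\partial)h$ about $y_{e_j}=0$. By the definition of $\hat p_j$, the identity is exact on polynomials of degree less than $l-\deg m$ in these coordinates. Step 1 and independence bound the remainders.

Gaussian integration by parts replaces $x_e$ by $y_e+t\partial_e$. Therefore (18), with $m=1$, also holds for $E_f[\prod_jp_j(x_{e_j})]$ if $\hat p_j$ is computed from a coordinate of $X^s$. Here $E_f$ denotes expectation under the law of $X^s$ reweighted by $f$.

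**3. Rotation identities.** The generator of rotations in the coordinate plane $(a,a')$ has the form $\mathcal R_{aa'}=\sum A_{ee'}y_{e'}\partial_e$. The matrix $(A_{ee'})$ is antisymmetric, with $O(N)$ nonzero bounded entries.

Apply $m(\partial)$ to $\mathcal R_{aa'}h=0$ and use (18). The variance terms cancel by antisymmetry. For a monomial of degree $k$, we obtain
$$T(\mathcal R_{aa'}m)=\sum A_{ee'}\,T\Big(mz_e\Big(\frac{\kappa_3}2z_{e'}^2+\frac{\kappa_4}6z_{e'}^3\Big)\Big)+O(N\theta^{k+5}).\tag{19}$$
In particular, $T(\mathcal R_{aa'}m)=O(\varrho\theta^k)$. With the orientation $z_{ac}\mapsto z_{a'c}$,
$$\mathcal R_{24}(z_{12}^3z_{14})=3z_{12}^2z_{14}^2-z_{12}^4,$$
$$\mathcal R_{13}(z_{12}^2z_{14}z_{34})=2z_{12}z_{23}z_{34}z_{14}+z_{12}^2z_{34}^2-z_{12}^2z_{14}^2.$$
Consequently,
$$T(z_{12}^4)=3T(z_{12}^2z_{34}^2)+6T(z_{12}z_{23}z_{34}z_{14})+O(\varrho\theta^4).\tag{20}$$

Call a monomial *odd* if some index $b$ occurs in it an odd number of times. We claim that
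$$T(m)=O(\varrho^3\theta^k)\qquad\text{for odd }m\text{ of degree }k.\tag{21}$$
There is a second odd index $a\ne b$. Choose $a'$ not occurring in $m$. Rotation by $\pi$ in the plane $(a,a')$ sends $m$ to $-m$. Integrating over the angle gives $m=\mathcal R_{aa'}m'$, where $m'$ is a bounded combination of degree-$k$ monomials in which $b$ is odd.

In (19) for $m'$, all but $O(1)$ terms remain odd, and the others are $O(\theta^{k+3})$. Thus a bound $O(\varrho^j\theta^k)$ for odd monomials of all degrees improves to $O((\varrho^{j+1}+\varrho^3)\theta^k)$. Three iterations from $j=0$ prove (21).

**4. Identification of the traces.** Put $\sigma^2=1+\kappa_4(s)/2$. For $p=x^2-1$ we have $\hat p=\kappa_3z+\sigma^2z^2+O(z^3)$. Expand
$$\xi^2=N^{-2}\sum_{e,e'}p(x_e)p(x_{e'})$$
and use (18). The terms $e=e'$ contribute $\sigma^2+O(\theta)$. There are $N^4/4+O(N^3)$ disjoint off-diagonal pairs, and for these all terms of degree at most four except $z_e^2z_{e'}^2$ are odd. For the other $O(N^3)$ distinct pairs, $z_ez_{e'}$ is odd unless both coordinates are diagonal. By (21), these other pairs contribute $O(N\theta^3)$. Hence
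$$E_f[\xi^2]=\sigma^2+\tfrac14\sigma^4N^2T(z_{12}^2z_{34}^2)+O(N^{-1/3}).\tag{22}$$

Let $\mathcal C=N^{-2}\sum x_{ab}x_{bc}x_{cd}x_{da}$, summed over distinct $a,b,c,d$, and let $r_a=\sum_{b\ne a}x_{ab}^2$. Sorting closed walks of length four gives, with errors in $L^2$,
$$\operatorname{tr}(X^s)^4=N^2\mathcal C+2\sum_ar_a^2-(3+\kappa_4)N^2+8N^2+O(N^{3/2}),$$
$$\sum_ar_a^2=N^3-2N^2+4N^2\xi+(2+\kappa_4)N^2+O(N^{3/2}).$$
Thus $\|\zeta-\kappa_4-\mathcal C\|_{L^2}=O(N^{-1/2})$.

The coordinates are uniformly sub-Gaussian and have uniformly bounded densities. Polynomials of degree at most four in them therefore satisfy
$$\|\cdot\|_{L^p}\le Cp^C\|\cdot\|_{L^2};\tag{23}$$
this follows by expanding in orthonormal polynomials and applying Burkholder's inequality four times. Hölder's inequality with exponent $M$, followed by (18) for $\mathcal C$, gives
$$E_f[\zeta]=\kappa_4+N^2T(z_{12}z_{23}z_{34}z_{14})+O(N^{-1/3}).\tag{24}$$

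**5. Integration along the flow.** The generator of $Y^s$ is $\sum_e((1-t)\partial_e-y_e)\partial_e$. By (18) and (21),
$$\frac d{ds}\log Ef(X^s)=-\frac{\kappa_4}{12}N^2T(z_{12}^4)+O(N^{-1/3}).$$
By (20), (22) and (24), the right side equals
$$-4\kappa_4\,E_f\Big[\frac{\xi^2-\sigma^2}{4\sigma^4}+\frac{\zeta-\kappa_4}8\Big]+O(N^{-1/3})=E_f\big[\partial_s\log\Psi_{\kappa_4(s)}\big]+O(N^{-1/3}).$$
Adding $e^{-M}$ to $f$, we deduce for every invariant $0\le f\le e^M/2$ that
$$\frac d{ds}Ef(X^s)=E\big[f\,\partial_s\log\Psi_{\kappa_4(s)}\big]+O\big(N^{-1/3}Ef+e^{-M}\big).$$

Let $A$ be a spectral event contained in $\mathcal G=\{|\xi|,|\zeta|\le N^{\delta_1}\}$. On $\mathcal G$ we have $|\log\Psi_{\kappa_4(s)}|\le CN^{2\delta_1}=o(M)$. Therefore
$$a(s)=E\big[(1_A\Psi_{\kappa_4(0)}/\Psi_{\kappa_4(s)})(X^s)\big]$$
satisfies $a'=O(N^{-1/3}a+e^{-M})$. At $s=M$, the law of $X^s$ is within $CNe^{-M}/\sqrt t$ of $\mathbf P$ in total variation. Integrate over $[0,M]$, and use Lemma 3.1 to pass from $X^0$ to $\mathbf Q$. This gives
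$$Q_N(A)=(1+O(N^{-1/4}))\,E_{P_N}[\Psi_\kappa;A]+O(e^{-M/2}).$$

Apply this to the two sets $\mathcal G\cap\{\pm(L_N/\Psi_\kappa-1)>N^{-1/5}\}$. Each has probability at most $e^{-M/3}$ under both $P_N$ and $Q_N$. By (23), which also holds under $\mathbf P$ and $\mathbf Q$, the set $\mathcal G^c$ has probability at most $e^{-N^{c\delta_1}}$ under both laws. Let $\mathcal E_N$ be $\mathcal G$ with the two sets removed. ∎
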